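# QUADRATIC FORMS AND THE CONVERSE OF KIRSZBRAUN'S THEOREM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Suppose that every Lipschitz mapping from a subset of a real Banach space $X$ into $X$ has a Lipschitz extension to $X$. We prove that $X$ is either isomorphic to a Hilbert space or an $\mathcal L_\infty$-space. Among reflexive spaces, Kirszbraun's theorem up to a constant therefore characterises the isomorphs of Hilbert space. We also prove that if Lipschitz mappings from subsets of $X$ into $Y$ extend, both spaces being infinite dimensional and $Y$ superreflexive, then $X$ has type 2 and $Y$ has cotype 2. The mappings which detect type and cotype are built from convex quadratic forms and their Moreau-Yosida resolvents.

## 1. Introduction

Second-order convex analysis in Hilbert space owes much to Minty's theorem [18], by which the graph of a maximal monotone operator is a Lipschitzian manifold. Rockafellar [27] based his generalised second derivatives on this fact, which is essentially a reformulation of Kirszbraun's extension theorem. When Ndoutoume and Théra [22] carried these derivatives over to reflexive Banach spaces, they worked instead with convex generalised quadratic forms and their Moreau-Yosida approximates. One may ask whether the Lipschitzian tool had to be given up. Does Kirszbraun's theorem survive, with some loss in the constant, in a reflexive space which is not isomorphic to a Hilbert space?

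If no loss is allowed, converses of Kirszbraun's theorem are classical (see Schönbeck [28] and [2, Theorem 2.11]). If mappings from $X$ into *every* Banach space are required to extend, the complemented subspace theorem applies (see Naor [20, Section 2]). For a single pair $(X,Y)$, the known sufficient and necessary conditions do not meet.

On the one hand, Maurey [14] proved that linear operators extend when $X$ has type 2 and $Y$ has cotype 2. Johnson and Lindenstrauss [9] asked for a nonlinear analogue. One was obtained by Ball [1] and by Naor, Peres, Schramm and Sheffield [21], for $X$ uniformly smooth and $Y$ uniformly convex, both of power type 2.

On the other hand, necessary conditions have come from examples in $L^p$ [9, 19] and from linearisation. By a theorem of Milman and Pisier [17], linearisation shows that extension into Hilbert space forces *weak* type 2. By the dichotomy of Castillo and Plichko [4], it shows that extension from $X$ into $X$ forces $X$ either to be an $\mathcal L_\infty$-space, or to have weak type 2 and every cotype greater than 2. Casazza and Nielsen [3] reached type 2 in the linear problem by using targets of cotype 2 and assuming, for instance, the Gordon-Lewis property.

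The aim of this paper is to reach the exact exponents, and so to answer the question above. We prove the following.

**(A)** If Lipschitz mappings from subsets of $X$ into $X$ extend, then $X$ is isomorphic to a Hilbert space or is an $\mathcal L_\infty$-space. If $X$ is reflexive, the first alternative holds (Theorem 5.3).

**(B)** Let $1<p\leqslant2$. If Hölder mappings of exponent $p/2$ from subsets of $X$ into $\ell_2$ extend, then $X$ has type $p$ (Theorem 3.2).

**(C)** Let $2\leqslant s<\infty$ and let $Y$ be superreflexive. If Hölder mappings of exponent $2/s$ from subsets of $\ell_2$ into $Y$ extend, then $Y$ has cotype $s$ (Theorem 4.1).

It follows that for infinite dimensional UMD spaces and superreflexive lattices, Maurey's hypotheses are necessary and sufficient for Lipschitz extension (Corollary 5.4).

Our general plan is a known one [9, 19, 6]: restrict a Hölder mapping to a net, extend it, and average. The difficulty is to find the Hölder mapping in a space with no lattice structure. We obtain it from a convex quadratic form supplied by duality. For (C) we use the Moreau-Yosida resolvent of this form, the object considered in [22], with a higher power of the norm as kernel. The sections are:

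2. Convex quadratic forms and their resolvents;
3. Type of the initial space;
4. Cotype of the target space;
5. The converse of Kirszbraun's theorem;
6. Application to Minty's parametrisation.

All spaces are real. We write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and scalar product of $\mathbb R^n\subset\ell_2$, and $(e_i)$ for the canonical basis. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^n$, and $\varepsilon$ a uniformly distributed element of $\{-1,1\}^n$. For a linear mapping $v\colon\mathbb R^n\to X$ we set
$$\ell(v):=\big(\mathbb E\|vg\|^2\big)^{1/2},\qquad \sigma_p(v):=\Big(\sum_i\|ve_i\|^p\Big)^{1/p},\qquad N(v):=\max_\varepsilon\|v\varepsilon\|.$$
One has $\mathbb E\|v\varepsilon\|^2\leqslant(\pi/2)\ell(v)^2$. The space $X$ has *type* $p$ if $\ell(v)\leqslant C\sigma_p(v)$, *cotype* $s$ if $\sigma_s(v)\leqslant C\ell(v)$, and the *Orlicz property* if $\sigma_2(v)\leqslant CN(v)$, with $C$ independent of $n$ and $v$. These definitions of type and cotype are equivalent to the usual ones [15].

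For $\Phi\colon\mathbb R^n\to X$ square integrable with respect to Gaussian measure, we define its linear part by
$$\Phi^\sharp h:=\mathbb E\,[(g,h)\Phi(g)].$$
The space is *K-convex* if there is $\kappa$ such that, for all $n$ and $\Phi$,
$$\ell(\Phi^\sharp)\leqslant\kappa\big(\mathbb E\|\Phi(g)\|^2\big)^{1/2}.\tag{1.1}$$
Its successive duals then satisfy (1.1) as well. The space is an *$\mathcal L_\infty$-space* if, for some $\lambda$, each finite dimensional subspace lies in a subspace $\lambda$-isomorphic to some $\ell_\infty^m$.

Besides Dvoretzky's theorem and local reflexivity, we use the following results.

**(F1)** A space is K-convex if and only if it does not contain the spaces $\ell_1^n$ uniformly [24]. A K-convex space has finite cotype. If it is infinite dimensional, it contains uniformly isomorphic and uniformly complemented copies of the spaces $\ell_2^n$ [7], [25, Chapters 2 and 15].

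**(F2)** If $s_0<\infty$ is the infimum of the cotypes of an infinite dimensional space, then that space contains the spaces $\ell_{s_0}^n$ almost isometrically [15].

**(F3)** If $Y$ has cotype $s$ and $s<r<\infty$, there is $C$ with the following property. Each linear $w\colon\mathbb R^n\to Y$ admits a probability vector $(\mu_i)$ such that $\|wh\|\leqslant CN(w)(\sum_i\mu_i|h_i|^r)^{1/r}$ for all $h$. This is Maurey's theorem combined with Pietsch domination [5, Chapters 2 and 11].

**(F4)** A superreflexive space is K-convex. For every sufficiently large $r$ it has an equivalent norm satisfying, for some $c_0>0$,
$$\Big\|\frac{y+y'}2\Big\|^r+c_0\|y-y'\|^r\leqslant\frac{\|y\|^r+\|y'\|^r}2\tag{1.2}$$
(see [23]).

**(F5)** Suppose that for each $\lambda$ there is $C(\lambda)$ such that every normalised $\lambda$-unconditional sequence $x_1,\dots,x_n$ in $X$ satisfies $\sqrt n/C(\lambda)\leqslant\|\sum_i x_i\|\leqslant C(\lambda)\sqrt n$. Then $X$ is reflexive. This is Johnson's theorem on property (H) [25, Chapter 14].

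**(F6)** A space of type 2 and cotype 2 is isomorphic to a Hilbert space [10].

**(F7)** If a Lipschitz mapping $F$ from a Banach space into a dual space is linear on a closed subspace, then its restriction to that subspace has a linear extension of norm at most the Lipschitz constant of $F$ [2, Theorem 7.2].

**(F8)** A space is an $\mathcal L_\infty$-space if and only if its bidual is injective. Such a space is reflexive only if it is finite dimensional [12].

## 2. Convex quadratic forms and their resolvents

We first fix the extension property to be used. For $0<\alpha\leqslant1$, let $[f]_\alpha$ denote the Hölder constant of exponent $\alpha$ of a mapping $f$.

**Definition 2.1:** The pair $(X,Y)$ has property $(E_\alpha)$, with constant $K\geqslant1$, if for all finite sets $A\subset A'\subset X$, every $f\colon A\to Y$ has an extension $F\colon A'\to Y$ with $[F]_\alpha\leqslant K[f]_\alpha$.

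The property is unaffected by equivalent renormings. It persists when $X$ is replaced by a space finitely representable in $X$.

**Remark 2.1.** If every $\alpha$-Hölder mapping from a subset of $X$ into $Y$ has an $\alpha$-Hölder extension to $X$, then $(E_\alpha)$ holds. Suppose otherwise. There are then finite sets $A_k\subset A_k'$ and mappings $f_k$ on $A_k$, with $[f_k]_\alpha=1$, all of whose extensions to $A_k'$ have constant greater than $k$. Fix a unit vector $e$. After dilations and translations, $A_k'$ lies in the ball of centre $4ke$ and radius 1, and $f_k$ vanishes at some point. The union of the $f_k$ has constant at most 4 and no $\alpha$-Hölder extension, a contradiction.

**Lemma 2.2.** *Let $(X,Y)$ have $(E_\alpha)$ with constant $K$.*

(i) *Every $\alpha$-Hölder mapping $f$ from a nonempty set $A\subset X$ into $Y$ has an extension $F\colon X\to Y^{**}$ with $[F]_\alpha\leqslant K[f]_\alpha$.*

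(ii) *Let $0<\theta\leqslant\alpha$, let $\Omega$ be a nonempty set, and let $\pi\colon\Omega\to X$ and $f\colon\Omega\to Y$ satisfy*
$$\|f(a)-f(b)\|\leqslant c\|\pi(a)-\pi(b)\|^\theta\quad\text{for all }a,b\in\Omega.$$
*Then for each $\delta>0$ there is $F\colon X\to Y^{**}$ such that*
$$[F]_\alpha\leqslant Kc\,\delta^{\theta-\alpha},\qquad\sup_{a\in\Omega}\|F(\pi(a))-f(a)\|\leqslant2Kc\,\delta^\theta.$$

**Proof:** (i) Fix $a_0\in A$. For each finite $A'\subset X$ containing $a_0$, extend $f|_{A\cap A'}$ to $A'$. At each point of $X$ these extensions are bounded. Take their pointwise weak* limit along an ultrafilter refining the order filter of the sets $A'$.

(ii) Let $\Omega_0$ be a maximal subset of $\Omega$ such that $\|\pi(a)-\pi(b)\|\geqslant\delta$ for distinct $a,b\in\Omega_0$. On $\pi(\Omega_0)$ the mapping $\pi(b)\mapsto f(b)$ has $\alpha$-Hölder constant at most $c\delta^{\theta-\alpha}$. Let $F$ be an extension given by (i). For $a\in\Omega$, choose $b\in\Omega_0$ with $\|\pi(a)-\pi(b)\|<\delta$. Then
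$$\|F(\pi(a))-f(a)\|\leqslant\|F(\pi(a))-F(\pi(b))\|+\|f(b)-f(a)\|\leqslant(K+1)c\,\delta^\theta.\qquad∎$$

The quadratic forms we need come from trace duality, as in [7].

**Lemma 2.3.** *Let $X$ be K-convex and let $v\colon\mathbb R^n\to X$ be linear. There are linear mappings $w\colon\mathbb R^n\to X^*$ and $u\colon\mathbb R^n\to\mathbb R^n$ such that $\ell(w)\leqslant1$,*
$$\langle wh,vk\rangle=(uh,uk)\quad\text{for all }h,k\in\mathbb R^n,\tag{2.1}$$
*and the number $\tau:=\sum_i|ue_i|^2$ satisfies $\ell(v)/(2\kappa)\leqslant\tau\leqslant\ell(v)$.*

**Proof:** Choose $\Psi\colon\mathbb R^n\to X^*$ with $\mathbb E\|\Psi(g)\|^2\leqslant1$ and $\mathbb E\langle\Psi(g),vg\rangle\geqslant\ell(v)/2$. Put $w_0:=\Psi^\sharp/\kappa$, so that $\ell(w_0)\leqslant1$. The matrix $M$ defined by $(Mh,k)=\langle w_0h,vk\rangle$ has trace at least $\ell(v)/(2\kappa)$.

Write $M=PU$ with $P$ positive semidefinite and $U$ orthogonal. Set $w:=w_0U^{-1}$ and $u:=P^{1/2}$. Then (2.1) holds, and $\ell(w)=\ell(w_0)$ by rotation invariance. Finally $\tau=\operatorname{tr}P\geqslant\operatorname{tr}M$, and $\tau=\mathbb E\langle wg,vg\rangle\leqslant\ell(v)$. ∎

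Following [22], a *convex generalised quadratic form* on $Y$ is a function $q\colon Y\to[0,+\infty]$ whose domain $\operatorname{Dom}q$ is a linear subspace, on which $q(y)=\frac12\langle Ly,y\rangle$ for a symmetric linear $L\colon\operatorname{Dom}q\to Y^*$. Suppose that $q$ is lower semicontinuous and that the norm of $Y$ satisfies (1.2). For $\lambda>0$, the infimum
$$\inf_{z\in Y}\Big\{q(z)+\frac1\lambda\|x-z\|^r\Big\}$$
is then attained at a unique point $J_\lambda x$. We put $R_\lambda x:=x-J_\lambda x$. The following estimates do not depend on the size of $q$ relative to the norm.

**Proposition 2.4.** *Under these assumptions, for all $x,x'\in\operatorname{Dom}q$,*
$$\lambda q(J_\lambda x)\leqslant\|x\|^r,\qquad4c_0\|R_\lambda x-R_\lambda x'\|^r\leqslant\lambda q(x-x').\tag{2.2}$$

**Proof:** The first inequality follows by comparison with $z=0$.

The points $y:=R_\lambda x$ and $y':=R_\lambda x'$ lie in $\operatorname{Dom}q$. They minimise $\varphi_x$ and $\varphi_{x'}$ respectively, where $\varphi_x:=\|\cdot\|^r+\lambda q(x-\cdot)$. We have $\varphi_x(y)\leqslant\varphi_x((y+y')/2)$. By (1.2) and the parallelogram identity for $q$, this gives
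$$\varphi_x(y')-\varphi_x(y)\geqslant2c_0\|y-y'\|^r+\frac\lambda2q(y-y').$$
Add the corresponding inequality for $\varphi_{x'}$. The result is
$$4c_0\|y-y'\|^r+\lambda q(y-y')\leqslant\lambda\langle L(x-x'),y-y'\rangle\leqslant\lambda q(x-x')+\lambda q(y-y'),$$
which proves the second inequality. ∎

## 3. Type of the initial space

Identity (2.1) makes $vh\mapsto uh$ a Hölder mapping of exponent $1/2$ on any set where $w$ is bounded. This leads to the next estimate.

**Lemma 3.1.** *Let $1<p\leqslant2$ and let $(X,\ell_2)$ have $(E_{p/2})$ with constant $K$. Suppose that the linear mappings $v\colon\mathbb R^n\to X$, $w\colon\mathbb R^n\to X^*$ and $u\colon\mathbb R^n\to\mathbb R^n$ satisfy (2.1). Put $\beta:=(\mathbb E\|w\varepsilon\|^2)^{1/2}$. Then*
$$\tau:=\sum_i|ue_i|^2\leqslant144K^2\beta\,\sigma_p(v).$$

**Proof:** We may assume that $\beta$ and $\sigma:=\sigma_p(v)$ are positive. The set
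$$\Omega:=\{\varepsilon\in\{-1,1\}^n\mid\|w\varepsilon\|\leqslant4\beta\}$$
is symmetric, and its complement has probability at most $1/16$. For $\varepsilon,\varepsilon'\in\Omega$,
$$|u\varepsilon-u\varepsilon'|^2=\langle w\varepsilon-w\varepsilon',v\varepsilon-v\varepsilon'\rangle\leqslant8\beta\|v\varepsilon-v\varepsilon'\|.$$
Apply Lemma 2.2(ii) with $\pi=v$, $f=u$, $\theta=1/2$, $c=\sqrt{8\beta}$ and $\delta=\sigma$. We obtain $F\colon X\to\ell_2$ such that
$$[F]_{p/2}^2\leqslant K^2c^2\sigma^{1-p},\qquad|F(v\varepsilon)-u\varepsilon|\leqslant2Kc\sqrt\sigma\quad(\varepsilon\in\Omega).\tag{3.1}$$
Both estimates survive when $F$ is replaced by its odd part. We may thus suppose that $\mathbb EF(v\varepsilon)=0$.

Let $\varepsilon^i$ be $\varepsilon$ with its $i$th sign changed. The Poincaré inequality on the cube, which follows from the Walsh expansion, gives
$$\mathbb E|F(v\varepsilon)|^2\leqslant\frac14\sum_i\mathbb E|F(v\varepsilon)-F(v\varepsilon^i)|^2\leqslant[F]_{p/2}^2\,\sigma^p\leqslant K^2c^2\sigma.$$
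Together with (3.1), this yields
$$\mathbb E\big[|u\varepsilon|^2\mathbf 1_\Omega\big]\leqslant9K^2c^2\sigma=72K^2\beta\sigma.\tag{3.2}$$
On the other hand, $\mathbb E|u\varepsilon|^2=\tau$ and
$$\mathbb E|u\varepsilon|^4=\tau^2+2\sum_{i\neq j}(ue_i,ue_j)^2\leqslant3\tau^2.$$
By the Cauchy-Schwarz inequality, the complement of $\Omega$ contributes at most $\sqrt3\,\tau/4\leqslant\tau/2$ to $\mathbb E|u\varepsilon|^2$. The left side of (3.2) is therefore at least $\tau/2$. ∎

**Theorem 3.2.** *Let $X$ be a Banach space and let $1<p\leqslant2$. If $(X,\ell_2)$ has $(E_{p/2})$, then $X$ has type $p$.*

**Proof:** Suppose that $X$ contains the spaces $\ell_1^n$ uniformly. Then the pairs $(\ell_1^n,\ell_2)$ have $(E_{p/2})$ with a common constant $K'$. Apply Lemma 3.1 with $v$, $w$ and $u$ the identity mappings into $\ell_1^n$, $\ell_\infty^n$ and $\ell_2^n$. It gives $n\leqslant144K'^2n^{1/p}$ for all $n$, which is false. So $X$ is K-convex by (F1).

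Now let $v\colon\mathbb R^n\to X$ be linear, and take $w$ and $u$ from Lemma 2.3. Since $\beta\leqslant\sqrt{\pi/2}$, Lemma 3.1 gives
$$\ell(v)\leqslant2\kappa\tau\leqslant288\sqrt{\pi/2}\,\kappa K^2\sigma_p(v).\qquad∎$$

## 4. Cotype of the target space

Here we need a Hölder mapping in the opposite direction, from a Euclidean space into $Y$. Proposition 2.4 provides one.

**Theorem 4.1.** *Let $Y$ be superreflexive, let $2\leqslant s<\infty$, and let $1/p+1/s=1$. If $(\ell_2,Y)$ has $(E_{2/s})$, then $Y^*$ has type $p$. In particular, $Y$ has cotype $s$.*

**Proof:** Put $\alpha:=2/s$. By (F4) we may assume that (1.2) holds for some $r\geqslant s$. Let $v\colon\mathbb R^n\to Y^*$ be linear with $\ell(v)=1$. We must bound $\sigma_p(v)$ from below. The numbers $m$, $\lambda$, $c$, $\delta$ and $\Lambda$ chosen below will not depend on $n$ or $v$.

Lemma 2.3, applied to $Y^*$, gives $w\colon\mathbb R^n\to Y$ and $u$ satisfying (2.1), with $\ell(w)\leqslant1$ and $1/(2\kappa)\leqslant\tau\leqslant1$. By the equivalence of Gaussian moments, $\mathbb E\|wg\|^r\leqslant m^2$, where $m$ depends only on $r$.

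By (2.1), $wh=0$ implies $uh=0$. Hence
$$q(wh):=|uh|^2,\qquad q:=+\infty\ \text{ outside }w(\mathbb R^n),$$
defines a convex generalised quadratic form on $Y$. It is lower semicontinuous because its domain is finite dimensional. Set
$$\lambda:=(4\kappa m)^2,\qquad f(h):=R_\lambda(wh).$$
By (2.2), with $c:=(\lambda/(4c_0))^{1/r}$,
$$\|f(h)-f(h')\|\leqslant c\,|uh-uh'|^{2/r}.\tag{4.1}$$

We next check that $f$ remains correlated with $v$. Given $h$, write $J_\lambda(wh)=wk$. By (2.2), $|uk|\leqslant\lambda^{-1/2}\|wh\|^{r/2}$. Thus
$$\langle vh,f(h)\rangle=|uh|^2-(uh,uk)\geqslant|uh|^2-\lambda^{-1/2}|uh|\,\|wh\|^{r/2}.$$
Taking expectations, we get
$$\mathbb E\langle vg,f(g)\rangle\geqslant\tau-\lambda^{-1/2}\sqrt\tau\,m\geqslant\frac1{4\kappa}.\tag{4.2}$$

Choose $\delta$ so that $2Kc\,\delta^{2/r}=1/(8\kappa)$, and put $\Lambda:=Kc\,\delta^{2/r-\alpha}$. By (4.1), Lemma 2.2(ii) applies with $\pi=u$. It gives $F\colon\ell_2\to Y$ with $[F]_\alpha\leqslant\Lambda$ and $\|F(uh)-f(h)\|\leqslant1/(8\kappa)$ for all $h$. Since $\mathbb E\|vg\|\leqslant1$, (4.2) implies
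$$\frac1{8\kappa}\leqslant\mathbb E\langle vg,F(ug)\rangle=\sum_i\big\langle ve_i,\mathbb E[g_iF(ug)]\big\rangle.\tag{4.3}$$
The vector $ug-g_iue_i$ is independent of $g_i$. Therefore
$$\big\|\mathbb E[g_iF(ug)]\big\|=\big\|\mathbb E\big[g_i\big(F(ug)-F(ug-g_iue_i)\big)\big]\big\|\leqslant\Lambda|ue_i|^\alpha\,\mathbb E|g_i|^{1+\alpha}\leqslant\Lambda|ue_i|^\alpha.$$
As $\alpha s=2$, Hölder's inequality in (4.3) gives
$$\frac1{8\kappa}\leqslant\Lambda\,\sigma_p(v)\,\tau^{1/s}\leqslant\Lambda\,\sigma_p(v).$$
So $Y^*$ has type $p$, and $Y$ has cotype $s$ by the usual duality. ∎

In statement (A) superreflexivity is not assumed, and we shall have to prove it. For that purpose we establish a weaker conclusion for all K-convex targets.

**Lemma 4.2.** *Let $Y$ be K-convex and of cotype $s$, let $s<r<\infty$, and let $(\ell_2,Y)$ have $(E_1)$. There is $C$ with the following property. For every linear $w\colon\mathbb R^n\to Y$ and every $0<\delta\leqslant1$, one can write $w=w'+w''$, with $w',w''\colon\mathbb R^n\to Y^{**}$ linear, so that*
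$$\sigma_2(w')\leqslant C\delta^{2/r-1}N(w),\qquad N(w'')\leqslant C\delta^{2/r-1}N(w),\qquad\ell(w'')\leqslant C\delta^{2/r}N(w).$$

**Proof:** Assume $N(w)=1$. Take $(\mu_i)$ from (F3) and put $uh:=(\sqrt{\mu_i}\,h_i)_i$. Let $\chi(t):=\max\{-1,\min\{1,t\}\}$ and $a:=\mathbb E[g_1\chi(g_1)]>0$. Define
$$f(h):=\frac1a\sum_i\chi(h_i)\,we_i.$$
Then $f^\sharp=w$. Since $|\chi(t)-\chi(t')|^r\leqslant2^{r-2}|t-t'|^2$, the mapping $f$ satisfies (4.1) with a constant $c$ depending only on $Y$ and $r$.

Let $F\colon\ell_2\to Y^{**}$ be given by Lemma 2.2(ii) with $\pi=u$, and set
$$\Phi:=F\circ u,\qquad w':=\Phi^\sharp,\qquad w'':=(f-\Phi)^\sharp.$$
By (1.1) in $Y^{**}$, $\ell(w'')\leqslant2\kappa Kc\,\delta^{2/r}$. Next,
$$\mathbb E\,\Phi(g+th)=\mathbb E\big[\Phi(g)\exp\big(t(g,h)-t^2|h|^2/2\big)\big].$$
So $w'h$ is the derivative of the left side at $t=0$, and
$$\|w'h\|\leqslant[F]_1|uh|\leqslant Kc\,\delta^{2/r-1}|uh|.$$
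We have $\sum_i|ue_i|^2=1$, and $|u\varepsilon|=1$ for every $\varepsilon$. Hence $\sigma_2(w')$ and $N(w')$ are at most $Kc\,\delta^{2/r-1}$. Finally $N(w'')\leqslant1+N(w')$ and $\delta^{2/r-1}\geqslant1$. ∎

**Theorem 4.3.** *If $Y$ is K-convex and $(\ell_2,Y)$ has $(E_1)$, then $Y$ has the Orlicz property.*

**Proof:** We may assume $Y$ infinite dimensional. Let $s_0<\infty$ be the infimum of its cotypes. We first show that $s_0=2$.

Suppose that $s_0>2$. Fix $r>s_0$ and $0<b<1/2-1/s_0$. By (F2), for each $n$ there is $w\colon\mathbb R^n\to Y$ with $\|we_i\|\geqslant1$ for all $i$ and $N(w)\leqslant2n^{1/s_0}$. Lemma 4.2 with $\delta=n^{-b}$ gives
$$\sigma_2(w')\leqslant2Cn^{1/s_0+b}=o(\sqrt n),\qquad\ell(w'')\leqslant2Cn^{1/s_0-2b/r}.$$
For large $n$, the first estimate implies that $\|w''e_i\|\geqslant1/2$ for at least half of the indices. Since $Y^{**}$ has every cotype $s>s_0$, it follows that $n^{1/s}=O(n^{1/s_0-2b/r})$ for each such $s$. This is false when $s$ is close to $s_0$. Hence $s_0=2$, and Lemma 4.2 is available with $r=3$. From now on, $C$ is the corresponding constant.

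Let $O_n\leqslant\sqrt n$ be the least number such that $\sigma_2(w)\leqslant O_nN(w)$ for all linear $w\colon\mathbb R^n\to Y$. By local reflexivity, the same inequality holds for mappings into $Y^{**}$. Take $w\colon\mathbb R^n\to Y$ with $N(w)\leqslant1$, decompose it as in Lemma 4.2, and write $y_i:=w''e_i$.

We pass to a random subfamily of the $y_i$, using the argument of Giné and Zinn [8]. Let $\xi_1,\dots,\xi_n$ be independent variables with values in $\{0,1\}$ and mean $\delta$. Let $D_\xi$ be the diagonal matrix with these entries. With $\phi$ ranging over the unit ball of $Y^*$,
$$N(w''D_\xi)=\sup_\phi\sum_i\xi_i|\langle y_i,\phi\rangle|\leqslant\delta N(w'')+Z,$$
where
$$Z:=\sup_\phi\Big|\sum_i(\xi_i-\delta)|\langle y_i,\phi\rangle|\Big|.$$
Symmetrise, and then apply the contraction principle [11, Theorem 4.12] to the functions $t\mapsto\xi_i|t|$. This gives
$$(\mathbb EZ^2)^{1/2}\leqslant2\Big(\mathbb E\sup_\phi\Big|\sum_i\varepsilon_i\xi_i|\langle y_i,\phi\rangle|\Big|^2\Big)^{1/2}\leqslant4\big(\mathbb E\|w''\varepsilon\|^2\big)^{1/2}\leqslant6\,\ell(w'').$$
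Consequently
$$\sqrt\delta\,\sigma_2(w'')=\big(\mathbb E\,\sigma_2(w''D_\xi)^2\big)^{1/2}\leqslant O_n\big(\delta N(w'')+6\ell(w'')\big)\leqslant7C\delta^{2/3}O_n.$$
Adding the estimate for $\sigma_2(w')$ and taking the supremum over $w$, we obtain
$$O_n\leqslant C\delta^{-1/3}+7C\delta^{1/6}O_n.$$
Fix $\delta$ with $7C\delta^{1/6}\leqslant1/2$. Then $O_n\leqslant2C\delta^{-1/3}$ for every $n$. ∎

## 5. The converse of Kirszbraun's theorem

The results of the last two sections combine as follows.

**Theorem 5.1.** *Let $X$ and $Y$ be infinite dimensional, let $Y$ be K-convex, and let $(X,Y)$ have $(E_1)$. Then $X$ has type 2 and $Y$ has the Orlicz property. If $Y$ is superreflexive, then $Y$ has cotype 2.*

**Proof:** By Dvoretzky's theorem, $(\ell_2,Y)$ has $(E_1)$. A mapping from a finite set into $\ell_2$ has its values in a finite dimensional subspace. Using the complemented Euclidean subspaces of $Y$ given by (F1), we see that $(X,\ell_2)$ also has $(E_1)$. Now apply Theorems 3.2, 4.3 and 4.1. ∎

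When the initial space is not K-convex, the problem reduces to a linear one. The next statement is essentially known (compare [4]), and we include its short proof.

**Proposition 5.2.** *If $X$ is not K-convex and $(X,Y)$ has $(E_1)$, then $Y$ is an $\mathcal L_\infty$-space.*

**Proof:** By (F1), the pairs $(\ell_1^n,Y)$ have $(E_1)$ with a common constant $K'$. Let $E\subset G$ be finite dimensional normed spaces and let $T\colon E\to Y$ be linear. Choose $Q\colon\ell_1^n\to G$ of norm at most 1 such that each $x\in G$ has a preimage of norm at most $2\|x\|$.

By Lemma 2.2(i) and (F7), the operator $TQ$ on $Q^{-1}(E)$ has a linear extension $\ell_1^n\to Y^{**}$ of norm at most $K'\|T\|$. This extension vanishes on $\ker Q$. It therefore induces an extension $G\to Y^{**}$ of $T$, of norm at most $2K'\|T\|$.

Embed $Y$ isometrically in a space $W=\ell_\infty(\Gamma)$. Apply the above to the inclusions $G\cap Y\to Y$, where $G$ ranges over the finite dimensional subspaces of $W$. A weak* limit gives an operator $S\colon W\to Y^{**}$ extending the canonical embedding of $Y$. Composing $S^{**}$ with the canonical projection of $Y^{****}$ onto $Y^{**}$ shows that $Y^{**}$ is complemented in the injective space $W^{**}$. We conclude by (F8). ∎

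We can now prove the main result.

**Theorem 5.3.** *For a Banach space $X$, the following statements are equivalent:*

(i) *the pair $(X,X)$ has $(E_1)$;*

(ii) *$X$ is isomorphic to a Hilbert space or is an $\mathcal L_\infty$-space.*

*In particular, (ii) holds if every Lipschitz mapping from a subset of $X$ into $X$ has a Lipschitz extension to $X$. A reflexive space has this last property if and only if it is isomorphic to a Hilbert space.*

**Proof:** Assume (ii). In the Hilbertian case, (i) follows from Kirszbraun's theorem. In the other case, the image of a finite set lies in a $\lambda$-isomorphic copy of some $\ell_\infty^m$, and we extend coordinate by coordinate.

Assume (i). We may suppose $X$ infinite dimensional. If $X$ is not K-convex, it is an $\mathcal L_\infty$-space by Proposition 5.2.

If $X$ is K-convex, Theorem 5.1 shows that it has type 2 and the Orlicz property. Both pass to any space $X'$ finitely representable in $X$. Let $x_1,\dots,x_n$ be a normalised $\lambda$-unconditional sequence in $X'$. With $C$ depending only on $X$,
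$$\frac{\sqrt n}{C\lambda}\leqslant\frac1\lambda\max_\varepsilon\Big\|\sum_i\varepsilon_ix_i\Big\|\leqslant\Big\|\sum_ix_i\Big\|\leqslant\lambda\,\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|\leqslant C\lambda\sqrt n.$$
By (F5), every such $X'$ is reflexive. That is, $X$ is superreflexive. A second application of Theorem 5.1 shows that $X$ has cotype 2. By (F6), it is isomorphic to a Hilbert space.

The last assertions follow from Remark 2.1, (F8) and Kirszbraun's theorem. ∎

In two large classes of spaces the necessary conditions are also sufficient. Recall that a UMD space is one in which martingale differences are unconditional in $L^2$.

**Corollary 5.4.** *Let each of $X$ and $Y$ be an infinite dimensional UMD space or an infinite dimensional superreflexive Banach lattice. Every Lipschitz mapping from a subset of $X$ into $Y$ has a Lipschitz extension to $X$ if and only if $X$ has type 2 and $Y$ has cotype 2.*

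**Proof:** UMD spaces are superreflexive, so necessity follows from Remark 2.1 and Theorem 5.1.

In both classes, type 2 yields an equivalent norm with modulus of smoothness of power type 2, and cotype 2 yields one with modulus of convexity of power type 2. For lattices, see [13, Section 1.f]. In a UMD space, type and cotype coincide with martingale type and cotype, and [23] applies. The extension theorem of [1, 21] then gives sufficiency. ∎

**Remark 5.1.** If $X$ is uniformly smooth of power type $p$ and $Y$ is uniformly convex of power type $s$, then Hölder mappings of exponent $p/s$ from subsets of $X$ into $Y$ extend [19, 21, 16]. Hence, for UMD spaces, type $p$ in (B) and cotype $s$ in (C) are sufficient as well as necessary.

**Example 5.1.** Let $T^{(2)}$ be the 2-convexified Tsirelson space [25, Chapter 13]. It is a superreflexive lattice of type 2 which is not isomorphic to a Hilbert space. It and its dual have weak type 2 and every cotype greater than 2, so those conditions do not distinguish them from $\ell_2$. By Corollary 5.4 and (F6), Lipschitz extension fails from $(T^{(2)})^*$ into $\ell_2$, from $\ell_2$ into $T^{(2)}$, and from either space into itself.

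**Comment 5.1.** Theorem 5.1 requires some hypothesis on $Y$, since $(X,\ell_\infty)$ has $(E_1)$ for every $X$. We have not decided whether K-convexity of $Y$ suffices there for cotype 2. Nor do we claim that type 2 and cotype 2 are sufficient for extension outside the classes of Corollary 5.4. Neither point affects Theorem 5.3.

## 6. Application to Minty's parametrisation

We return to the Lipschitzian manifolds of the introduction. A set $M\subset X\times X$ is *accretive* if
$$\|x-x'\|\leqslant\|x-x'+t(y-y')\|\quad\text{for all }(x,y),(x',y')\in M\text{ and }t>0.$$
In a Hilbert space this means that $M$ is monotone. Minty's theorem then places $M$ inside a set of the form
$$\{(Jz,\,z-Jz)\mid z\in X\},\qquad J\colon X\to X\text{ Lipschitz}.\tag{6.1}$$
Extension problems for accretive sets in Banach spaces, with no loss in the constants, were studied by Reich [26]. In the next result the Lipschitz constant of $J$ is arbitrary and may depend on $M$.

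**Theorem 6.1.** *Let $X$ be reflexive. Every accretive subset of $X\times X$ is contained in a set of the form (6.1) if and only if $X$ is isomorphic to a Hilbert space.*

**Proof:** If $M$ is accretive, the mapping $x+y\mapsto x$, for $(x,y)\in M$, is well defined and nonexpansive. When $X$ is isomorphic to a Hilbert space, it has a Lipschitz extension $J$ to $X$, and (6.1) contains $M$.

Conversely, let $A\subset X$ and let $f\colon A\to X$ satisfy $[f]_1\leqslant1/3$. Consider
$$M:=\Big\{\Big(\frac{a+f(a)}2,\frac{a-f(a)}2\Big)\ \Big|\ a\in A\Big\}.$$
Let $(x,y)$ and $(x',y')$ correspond to $a$ and $a'$, and put $d:=f(a)-f(a')$. Then
$$y-y'=x-x'-d,\qquad\|d\|\leqslant\tfrac13\|a-a'\|\leqslant\|x-x'\|.$$
Hence, for $t>0$,
$$\|x-x'+t(y-y')\|\geqslant(1+t)\|x-x'\|-t\|d\|\geqslant\|x-x'\|,$$
so $M$ is accretive. If $M$ is contained in (6.1), then $Ja=(a+f(a))/2$ for $a\in A$. Thus $2J-I$ is a Lipschitz extension of $f$.

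By scaling, every Lipschitz mapping from a subset of $X$ into $X$ extends, and Theorem 5.3 applies. ∎
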